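# A Universal Memory for Continual Linear Regression and the Price of Not Knowing the Next Task

Claude

*Autonomous unpublished manuscript*

## Abstract

We study continual learning (CL) of two $d$-dimensional linear regression tasks with fixed features and Gaussian label noise. We ask what should be stored about the first task before the second is seen. We show that one memory, made of Gaussian sketches of the first Hessian and of its inverse, is universal. With $O(\sqrt b/\varepsilon^2)$ such vectors, a learner comes within a factor $1+\varepsilon$ of the excess risk of any algorithm that stores $b$ bits besides its model, even if that algorithm sees the features of the second task before choosing the bits. This holds for every pair of full-rank designs, however dissimilar or ill-conditioned. The square root is optimal: on some commuting tasks, $b$ such bits match joint learning, while every learner that cannot look ahead forgets catastrophically unless it stores $\Omega(d\sqrt b)$ bits. When the two Hessians are within a constant factor of each other, we determine the order of the memory needed to approach joint learning on every family of tasks. It is the metric entropy of the old Hessian given the new one.

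## 1 Introduction

A *continual learning* (CL) agent meets its tasks one after another and carries only a limited memory between them. It is judged on all of the tasks, and fitting a new one can destroy its performance on an old one. This failure is called *catastrophic forgetting* (McCloskey & Cohen, 1989). Much of the design of a CL method is therefore a choice of what to store.

Regularization-based methods store the old model and penalize movement away from it. For two regression tasks in fixed design, Li et al. (2023) computed the exact forgetting and intransigence of an $\ell_2$ penalty. They showed that a well-tuned penalty helps on moderately dissimilar tasks and fails on very dissimilar ones. They conjectured that Hessian information can repair the failure, and left open what a memory of $k$ vectors can achieve.

Two obstacles stand in the way of a general answer. First, there are many ways to summarize a Hessian, and a comparison among known summaries says nothing about the others. Second, the best summary depends on the next task, which is unknown when the summary is made. Even a well-tuned penalty is chosen with knowledge of both tasks.

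**Contributions.** This work addresses both obstacles by comparing against *all* algorithms, including those that see the next design in advance. We call this ability *foresight*. Our results are as follows.

1. We give a universal memory. For any algorithm that uses $b$ bits, with or without foresight, $O(\sqrt b/\varepsilon^2)$ Gaussian vectors suffice to match its excess risk up to a factor $1+\varepsilon$ on every pair of designs (Theorem 1). No similarity, commutativity or condition number enters the bound.
2. We show that the square root cannot be improved. For polynomially conditioned tasks, the worst-case cost of replacing $b$ bits of foresight is $d\sqrt b$ bits, up to a logarithmic factor (Corollary 1 and Theorem 2). This is the geometric mean of $b$ and the size $d^2$ of the Hessian.
3. For tasks of bounded dissimilarity, we characterize the memory needed to approach joint learning on an arbitrary family of tasks (Theorem 3). It is a conditional metric entropy. Foresight does not change its order, and a regularizer decoded from a Hessian sketch attains it.

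These results concern memory and place no limit on computation. The proofs are in the appendix.

## 2 Preliminaries

**Two linear regression tasks.** Task $k\in\{1,2\}$ has a design $X^{(k)}\in\mathbb R^{n\times d}$, labels $y^{(k)}\in\mathbb R^n$ and risk $\mathcal R_k(w)=\frac1n\mathbb E\|y^{(k)}-X^{(k)}w\|^2$. The joint risk is $\mathcal R=\mathcal R_1+\mathcal R_2$. We call
$$A:=\tfrac1n X^{(1)\top}X^{(1)},\qquad B:=\tfrac1n X^{(2)\top}X^{(2)}$$
the Hessians. We write $u$ and $v$ for the ordinary least squares parameters of the first and second datasets.

**Continual learning.** A *learner* has a random seed $\omega$, independent of the data and available throughout. After the first task it keeps $u$ and a memory $\Phi=\Phi(X^{(1)},y^{(1)},\omega)$. After the second it outputs $\hat w=\hat w(u,\Phi,X^{(2)},y^{(2)},\omega)$. Both maps are arbitrary measurable functions. For a given pair of designs, the performance of a learner $\mathcal L$ is
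$$\mathcal E(\mathcal L):=\sup_{w^*\in\mathbb R^d}\mathbb E\big[\mathcal R(\hat w)-\min\mathcal R\big],$$
where $w^*$ is the true parameter. The quantity in brackets is the sum of forgetting and intransigence in the sense of Li et al. (2023).

**Remark 1** (Memory size). We count only what is stored in addition to $u$. Lower bounds are stated in bits, because one real number can encode a whole dataset. Upper bounds are stated in vectors of $\mathbb R^d$ and then converted to bits.

**Regularized continual learning.** A regularizer $\Sigma\succeq0$ defines the output
$$\hat w=\arg\min_w\ \tfrac1n\|y^{(2)}-X^{(2)}w\|^2+(w-u)^\top\Sigma(w-u)=u+(\Sigma+B)^{-1}B(v-u).\tag{1}$$
The choice $\Sigma=\mu I$ is $\ell_2$-regularized CL. The choice $\Sigma=\mu\,\mathrm{diag}(A)$ is Elastic Weight Consolidation (EWC; Kirkpatrick et al., 2017).

**Continual learning with foresight.** A learner *with $b$ bits of foresight* also passes to its second phase a string
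$$J=J(X^{(1)},y^{(1)},X^{(2)},\omega)\in\{0,1\}^b .$$
The string may depend on the second design, but not on the second labels. An oracle that picks the best of $2^b$ hyperparameter settings is one example. Any ordinary memory of $b$ bits is another.

**Gaussian memory.** Let $\sigma^2$ be the noise variance and $s:=\sigma^2/n$. A *Gaussian memory* is a list of independent vectors of two kinds.

- A *sketch vector* has law $\mathcal N(0,A)$. It is a random combination of the old feature vectors.
- A *noise vector* has law $\mathcal N(0,sA^{-1})$. It is the least squares fit of the old design to labels that are pure noise.

## 3 Main Results

### 3.1 Assumptions

The following two assumptions hold throughout.

**Assumption 1** (Fixed design). The matrices $X^{(1)}$ and $X^{(2)}$ are deterministic and have full column rank.

**Assumption 2** (Shared parameter and Gaussian noise). For some $w^*\in\mathbb R^d$ and a known $\sigma^2>0$, the label vectors are independent and $y^{(k)}\sim\mathcal N(X^{(k)}w^*,\sigma^2I)$.

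Compared with the main theorem of Li et al. (2023), we add full rank and Gaussian noise, and we do not require $A$ and $B$ to commute.

**Notations.** We write $\|x\|_Q^2=x^\top Qx$. The operator and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. The symbol $\log$ and all mutual informations are in base 2.

### 3.2 Risk Bounds for Joint Learning

*Joint learning* (JL) runs least squares on both datasets. It equals (1) with $\Sigma=A$. The following classical fact makes it the benchmark.

**Proposition 1** (The risk of JL). *JL has $\mathcal E=\sigma^2d/n$. Every learner, whatever its memory and foresight, has $\mathcal E\ge\sigma^2d/n$.*

### 3.3 Risk Bounds for Continual Learning

**Theorem 1** (Universality of the Gaussian memory). *Let $\varepsilon\in(0,1]$, and let $\mathcal L$ be any learner with $b$ bits of foresight. There is a learner $\mathcal L^*$ without foresight such that, for every pair of designs,*
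$$\mathcal E(\mathcal L^*)\le(1+\varepsilon)\,\mathcal E(\mathcal L).$$
*It stores one value of the memory map $\Phi$ of $\mathcal L$ and a Gaussian memory of at most $3\lceil20/\varepsilon\rceil^2\lceil\sqrt{b+1}\rceil$ vectors.*

If $\mathcal L$ uses $b$ bits in total, we may count all of them as foresight and take $\Phi$ to be empty. What $\mathcal L^*$ stores then depends on $\mathcal L$ only through $b$. So the memory can be written first, and the algorithm to be matched can be chosen after the old data are gone.

**Corollary 1** (A bound in bits). *Suppose that $\Phi$ is empty and that the eigenvalues of $A$ and $B$ lie in $[1/\Lambda,\Lambda]$ for a known $\Lambda\ge2$. Then the risk bound of Theorem 1 is attained with $O(\varepsilon^{-2}d\sqrt{b+1}\log\Lambda)$ bits.*

**The second phase.** A reduction (Lemma 2) turns each string $j\in\{0,1\}^b$ into a possibly nonlinear rule with output $u+f_j(v-u)$. At least one rule is good, but we do not know which. Set
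$$\ell=\lceil20/\varepsilon\rceil,\qquad q=\lceil\sqrt{b+1}\rceil,\qquad K=\ell q,\qquad p=\ell^2q .$$
The memory holds sketch vectors $z_1,\dots,z_{2p}$, noise vectors $\xi_2,\dots,\xi_K$, and one more noise vector for the reduction. Put $r_1=v-u$. For $i\ge2$, draw $\zeta_i\sim\mathcal N(0,sB^{-1})$ and put $r_i=\zeta_i-\xi_i$. The matrix $R=[r_1,\dots,r_K]$ thus describes the real problem and $K-1$ simulated copies. The learner proceeds in three steps.

1. *Linearize.* For each $j$, compute $F_j=K\,\mathbb E_\theta[f_j(R\theta)\theta^\top]$, where $\theta$ is uniform on the unit sphere of $\mathbb R^K$. Set $F_j=0$ if this integral is not absolutely convergent.
2. *Select.* Let $\hat\jmath$ be the first minimizer of
$$\hat Y_j=\frac1p\sum_{l=1}^p\|F_j^\top z_l\|^2+\|B^{1/2}(F_j-R)\|_F^2 .$$
Denote the columns of $F_{\hat\jmath}$ by $x_1,\dots,x_K$.
3. *Repair.* Let $\mathcal S=x_1+\mathrm{span}\{\xi_i+x_i:2\le i\le K\}$. Draw independent $z_l'\sim\mathcal N(0,B)$ and output $u+\hat x$, where
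$$\hat x=\arg\min_{x\in\mathcal S}\sum_{l=p+1}^{2p}\big(z_l^\top x+z_l'^\top(x-r_1)\big)^2 .$$

**The effect of the two kinds of vectors.** Ordinary validation of $2^b$ rules uses about $b$ sketch vectors, because an error confined to one direction escapes $p$ of them with probability $e^{-\Theta(p)}$. An error spread over $q$ directions escapes with probability only $e^{-\Theta(pq)}$. So when $pq$ is large compared with $b$, the selected rule is accurate outside at most $q$ directions. Its errors $\xi_i+x_i$ on the simulated copies reveal those directions, and the last step refits along them. Balancing $p$ and $q$ gives $\sqrt b$.

The next theorem shows that no other memory improves this order.

**Theorem 2** (A lower bound without foresight). *Let $1\le m\le d/2$ be an integer and let $\nu\ge1$. There is a finite family of commuting pairs $(A,B)$, with eigenvalues in $[(3\nu d)^{-1},3\nu]$, such that:*

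1. *some learner with $m^2$ bits of foresight and empty $\Phi$ has $\mathcal E\le\sigma^2(d+1)/n$ on every pair;*
2. *every learner without foresight that stores at most $dm/8-d\log(24\nu)$ bits has $\mathcal E\ge2^{-19}\nu m\,\sigma^2/n$ on some pair.*

**The effect of foresight.** Take $b=m^2$ and $\nu=n$, with $d\ll n\le\mathrm{poly}(d)$ and $m\gg\log d$. With foresight, $b$ bits give a vanishing excess risk. Without it, the excess risk is $\Omega(\sigma^2m)$ unless $\Omega(d\sqrt b)$ bits are stored. This matches Corollary 1 up to a factor $O(\log d)$.

For each fixed $B$ in this family, the learner in part 1 needs no foresight. Hence $\Omega(d\sqrt b)$ bits are also necessary for a memory that is only required to serve all *ordinary* $b$-bit learners.

Corollary 1 also limits what foresight can do. A polynomially conditioned family can be learned within a constant factor of JL using $d^{2-\Omega(1)}$ bits with foresight if and only if the same is true without it.

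We now turn to tasks of bounded dissimilarity. Call $(A,B)$ *$\kappa$-similar* if $\kappa^{-1}B\preceq A\preceq\kappa B$. For a family $\mathcal P$ of such pairs, define the *conditional entropy* $h(\eta)$ as the largest value of $\log N$ for which there are pairs $(A_1,B),\dots,(A_N,B)\in\mathcal P$, with a common $B$, such that
$$\|B^{-1/2}(A_i-A_j)B^{-1/2}\|_F>\eta\sqrt d\qquad\text{for all }i\ne j.\tag{2}$$

**Theorem 3** (Memory is conditional entropy). *Let $\mathcal P$ be any nonempty family of $\kappa$-similar pairs, and let $\eta\in(0,1)$.*

1. *A learner of the form (1), whose regularizer is computed from $B$ and $k=\max\{1,\lceil\kappa^2h(\eta)/(\eta^2d)\rceil\}$ sketch vectors, has*
$$\mathcal E\le(1+600\kappa\eta^2)\,\sigma^2d/n\quad\text{on all of }\mathcal P.$$
*The same bound is attained with $kd\log\kappa+O(\log(2/\eta))$ bits.*
2. *If a learner uses $b$ bits in total, foresight allowed, and has $\mathcal E\le\big(1+\eta^2/(256\kappa^4)\big)\sigma^2d/n$ on all of $\mathcal P$, then*
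$$b\ge h(\eta)/2-2d\log\kappa-1.$$

**Corollary 2** (A characterization). *Fix $\kappa$. Let $\mathcal P_d$ be families of $\kappa$-similar pairs in dimension $d$, and let $b_d\ge d$. The following are equivalent, where the constants may depend on $\kappa$, $\eta$ and $\varepsilon$.*

1. *For every $\eta\in(0,1)$, we have $h(\eta)=O(b_d)$.*
2. *For every $\varepsilon>0$, some learner with $O(b_d)$ bits and no foresight is within a factor $1+\varepsilon$ of JL on $\mathcal P_d$.*
3. *The same holds with foresight allowed.*

**The effect of task similarity.** Li et al. (2023) showed that $\mathrm{tr}(AB^{-1})$ governs the forgetting of unregularized CL. Corollary 2 identifies the quantity that governs the memory of the best algorithm: how much remains unknown about $A$ once $B$ is given. The distance between the tasks plays a different role. By Theorems 2 and 3, it determines whether ignorance of the next task can be expensive.

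### 3.4 Examples

**How much can be tuned without the old data?** Roughly speaking, $k$ vectors tune $k^2$ binary hyperparameters.

**Example 1.** Let $\Sigma_1,\dots,\Sigma_N$, with $N\ge2$, be regularizers. Each may be any function of $B$ and of a stored statistic of $A$, such as its diagonal. Then $O(\sqrt{\log N}/\varepsilon^2)$ additional vectors give, on every pair of designs, an excess risk within a factor $1+\varepsilon$ of the best of the $N$.

**When does the new task reveal the old one?** In the next two examples the Hessians may be very different, yet $B$ carries most of the information about $A$.

**Example 2.** Suppose that $AB=BA$ and that $B$ has distinct eigenvalues. The eigenbasis is not known in advance. Then $k\ge3$ sketch vectors give $\mathcal E\le\big(1+\frac1{2k-4}\big)\sigma^2d/n$. This covers all rotations of the instances simulated by Li et al. (2023).

**Example 3.** Suppose that $B=\Pi A\Pi^\top$ for an unknown permutation matrix $\Pi$, as in permuted-feature benchmarks. For fixed $\varepsilon$, a Gaussian memory of $O(\sqrt{d\log d})$ vectors comes within a factor $1+\varepsilon$ of JL. If the pair is also $\kappa$-similar for a fixed $\kappa$, then $O(\log d)$ vectors suffice.

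**What does non-commutativity cost?** The required memory grows from linear to quadratic with the size of the commutator.

**Example 4.** Fix $\kappa\ge2$ and let $\delta\in[0,1]$. Let $\mathcal P$ consist of the $\kappa$-similar pairs in which $B$ has eigenvalues $1+i/d$, $i=1,\dots,d$, and $\|AB-BA\|_F\le\delta\sqrt d$. Fix $\varepsilon>0$ small enough in terms of $\kappa$. To come within a factor $1+\varepsilon$ of JL, $O(d+\delta d^2)$ bits suffice and $\Omega(\delta d^2)-O(d)$ bits are necessary.

## 4 Related Works

**Continual learning in practice.** Regularization-based methods differ mainly in their summary of the old curvature. The summary is diagonal in Kirkpatrick et al. (2017), Kronecker-factored in Ritter et al. (2018), and a random sketch in Li et al. (2021). Our sketch vectors are a Gaussian version of the last. We use them to choose among candidate updates after the new task has arrived, whereas Li et al. (2021) use the sketch itself as the penalty.

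**Continual learning in theory.** Our setting comes from Li et al. (2023). Evron et al. (2022) analyzed unregularized CL with noiseless labels. Zhao et al. (2024) showed that an unrestricted matrix penalty attains the order of the JL risk. Li et al. (2025) proved a trade-off between risk and the rank of the regularizer in random design. These works study specified classes of algorithms. In Example 2, by contrast, a regularizer of rank $d$ is built from three stored vectors.

Lower bounds for arbitrary algorithms were given by Chen et al. (2022) for PAC continual learning and by Dagan et al. (2019) for streaming regression. The latter show that $\Omega(d^2)$ bits are needed in the worst case, and Theorem 2 with $m$ of order $d$ is a bound of that type. Neither work determines the memory needed for an arbitrary family of tasks.

The closest work on foresight is that of Xu (2027). For one class of rank-constrained model edits in dimension $N$, it shows that revealing the query after compression raises the memory from $\Theta(N)$ to $\Theta(N^{3/2})$ bits. Its lower bound, like ours, adds up information over disjoint groups. That model differs from ours, and the result is a separation for a particular problem. Theorem 1 bounds the advantage of foresight for every learner and every pair of designs.

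**Sketching and coding.** The closest antecedent of our square root is due to Amsel et al. (2025). They find a near-optimal Frobenius approximation of a matrix from a family of $N$ candidates with $\tilde O(\sqrt{\log N})$ adaptive matrix-vector products, using sketches on both sides. In our problem the memory is written before the candidates are known. The candidates are also nonlinear, and the norm that measures their error depends on the discarded matrix.

Several standard ideas enter the proofs. The repair step combines the randomized range finder (Halko et al., 2011) with sketched least squares (Sarlós, 2006). Representing uncertainty by sampled errors is the idea of the ensemble Kalman filter (Evensen, 1994). Lemma 2 is an explicit form of the Hunt–Stein reduction to equivariant estimators, and Lemma 4 is a form of the sampling protocol of Braverman & Rao (2014). Theorem 3 is in the spirit of coding with side information at the decoder (Wyner & Ziv, 1976).

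## 5 Conclusion

For two linear regression tasks in fixed design, $O(\sqrt b)$ Gaussian vectors serve as well as any $b$ bits, including bits chosen with knowledge of the next design. This order is optimal up to a logarithmic factor. For tasks of bounded dissimilarity, the memory needed to approach joint learning is the conditional entropy of the old Hessian given the new one. Our general decoders search over exponentially many candidates. Efficient decoders, rank-deficient designs and long task sequences remain open.

## A Missing Proofs

We use the following standard facts.

- **(F1)** An $a\times a'$ standard Gaussian matrix $\Gamma$ has $\mathbb E\|\Gamma\|_2\le\sqrt a+\sqrt{a'}$ and $\mathrm{Var}\|\Gamma\|_2\le1$. If $a\ge a'+2$, then $\mathbb E(\Gamma^\top\Gamma)^{-1}=I/(a-a'-1)$.
- **(F2)** If $g\sim\mathcal N(0,I)$ and $D$ is symmetric with $\|D\|_2\le1/4$, then $\mathbb E\exp(g^\top Dg-\mathrm{tr}D)\le\exp(2\|D\|_F^2)$.
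- **(F3)** (Fano) If $\Theta$ is uniform on $2^h>1$ values, every guess of $\Theta$ from $Y$ errs with probability at least $1-(\mathsf I(\Theta;Y)+1)/h$.
- **(F4)** If, given $\Theta$, the vector $Y$ is centered Gaussian with covariance between fixed matrices $C_-\succ0$ and $C_+$, then $\mathsf I(\Theta;Y)\le\frac12\log(\det C_+/\det C_-)$. This follows because Gaussians maximize entropy for a given covariance.

### A.1 Two Reductions and Proof of Proposition 1

Put $H=A+B$, $M=H^{-1}B$ and $C=A^{-1}+B^{-1}$. Then $\mathcal R(w)-\min\mathcal R=\|w-w^*\|_H^2$. The errors
$$\xi:=u-w^*\sim\mathcal N(0,sA^{-1}),\qquad\zeta:=v-w^*\sim\mathcal N(0,sB^{-1})$$
are independent, and $r:=v-u=\zeta-\xi\sim\mathcal N(0,sC)$. Completing the square, with $B-BH^{-1}B=C^{-1}$, gives
$$L(x,r):=\|x\|_A^2+\|x-r\|_B^2=\|x-Mr\|_H^2+\|r\|_{C^{-1}}^2.\tag{3}$$
An *update rule* is a random function $f$, independent of the labels, with output $u+f(r)$.

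**Lemma 1.** *The vector $\psi=\xi+Mr$ has law $\mathcal N(0,sH^{-1})$ and is independent of $r$. For every $w^*$, an update rule $f$ has expected excess risk*
$$sd+\mathbb E\|f(r)-Mr\|_H^2=\mathbb E\,L(f(r),r).$$

*Proof.* We have $\psi=H^{-1}(A\xi+B\zeta)$. Its covariance is $sH^{-1}$, and $\mathbb E\psi r^\top=H^{-1}(-sI+sI)=0$. The error of the output is $\psi+(f(r)-Mr)$, which gives the first expression. The second follows from (3) and $\mathbb E\|r\|^2_{C^{-1}}=sd$. ∎

Next we turn any learner $\mathcal L$ into a list of update rules by running it on simulated labels. Fix $\alpha\in(0,1)$. Let $P_k$ be the projection onto the column space of $X^{(k)}$. Draw, independently of each other, of $\omega$ and of the real labels,
$$u'\sim\mathcal N\big(0,\tfrac{s}{1-\alpha}A^{-1}\big),\qquad\zeta'\sim\mathcal N\big(0,(1-\alpha)sB^{-1}\big),\qquad e_k\sim\mathcal N\big(0,\sigma^2(I-P_k)\big).$$
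Let $\Phi'$ and $J'$ be the memory and the foresight string of $\mathcal L$ on the labels $X^{(1)}u'+e_1$. The least squares parameter of these labels is $u'$. Let $\hat w_j(r)$ be the output of $\mathcal L$ given $u'$, $\Phi'$, the string $j$, and the second labels $X^{(2)}(\alpha u'+\sqrt\alpha\,r+\zeta')+e_2$. Define
$$f_j(r)=\big(\hat w_j(r)-\alpha u'\big)/\sqrt\alpha .$$
The second phase can evaluate every $f_j$ from $V:=(\omega,u',\Phi')$, the second design, and its own randomness $(\zeta',e_2)$. Note that $u'$ is a rescaled noise vector, and that $V$ is produced without foresight.

**Lemma 2.** *The update rule $f_{J'}$ has expected excess risk at most $\mathcal E(\mathcal L)/\alpha$.*

*Proof.* Let $w'=\alpha u'-\sqrt\alpha\,\xi$ and $v'=\alpha u'+\sqrt\alpha\,r+\zeta'$. Then
$$u'-w'=(1-\alpha)u'+\sqrt\alpha\,\xi\sim\mathcal N(0,sA^{-1}),\qquad v'-w'=\sqrt\alpha\,\zeta+\zeta'\sim\mathcal N(0,sB^{-1}).$$
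Also $\mathbb E\,w'(u'-w')^\top=\alpha sA^{-1}-\alpha sA^{-1}=0$. So $w'$, $u'-w'$ and $v'-w'$ are independent. Given $w'$, the simulated labels therefore satisfy Assumption 2 with parameter $w'$. It follows that $\mathbb E\|\hat w_{J'}(r)-w'\|_H^2\le\mathcal E(\mathcal L)$. Finally,
$$u+f_{J'}(r)-w^*=\xi+f_{J'}(r)=\big(\hat w_{J'}(r)-w'\big)/\sqrt\alpha.\qquad∎$$

*Proof of Proposition 1.* JL is the rule $f(r)=Mr$, so its excess risk is $sd$. For any learner, Lemmas 1 and 2 give $sd\le\mathcal E(\mathcal L)/\alpha$. Let $\alpha\to1$. ∎

### A.2 Proof of Theorem 1

Put $t=K-q$. For a $K\times K$ matrix $Q\succeq0$, let $\mathrm{tail}(Q)$ be the sum of its $t$ smallest eigenvalues. This is the minimum of $\mathrm{tr}(PQ)$ over orthogonal projections $P$ of rank $t$.

**Lemma 3.** *Let $\lambda_1\ge\dots\ge\lambda_K\ge0$ with $\tau=\sum_{i>q}\lambda_i>0$. Let $\chi_1,\dots,\chi_K$ be independent with law $\chi_p^2/p$. For every integer $1\le a<pq/2$,*
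$$\mathbb E\Big(\tau\Big/\sum_i\lambda_i\chi_i\Big)^a\le\Big(1-\frac{2a}{pq}\Big)^{-a}.$$

*Proof.* Let $\tau'=\sum_i\min(\lambda_i,\lambda_q)\ge\tau$ and $c_i=\min(\lambda_i,\lambda_q)/\tau'$. Then $c_i\le1/q$, $\sum_ic_i=1$ and $\sum_i\lambda_i\chi_i\ge\tau\sum_ic_i\chi_i$. For $x\ge0$, concavity gives $\ln(1+2xc_i/p)\ge qc_i\ln(1+2x/(pq))$. Hence
$$\mathbb E\,e^{-x\sum_ic_i\chi_i}=\prod_i\Big(1+\frac{2xc_i}p\Big)^{-p/2}\le\Big(1+\frac{2x}{pq}\Big)^{-pq/2}.$$
The right side is the Laplace transform of $\chi^2_{pq}/(pq)$. Integrating against $x^{a-1}/(a-1)!$ on $(0,\infty)$ gives
$$\mathbb E\Big(\sum_ic_i\chi_i\Big)^{-a}\le\mathbb E\Big(\frac{\chi^2_{pq}}{pq}\Big)^{-a}=\prod_{i=1}^a\Big(1-\frac{2i}{pq}\Big)^{-1}.\qquad∎$$

We may assume $\mathcal E(\mathcal L)<\infty$. Use the rules $f_j$ of Section A.1 with $\alpha=1-1/\ell$. The learner stores $\Phi'$, $K$ noise vectors and $2p$ sketch vectors, and $K+2p\le3p$.

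Condition on $(V,J',\zeta',e_2)$, so that the rules and $J'$ are fixed. Let $\rho=\mathbb E\,L(f_{J'}(r),r)$ under this conditioning. By Lemma 1, $\rho\ge sd$. By Lemma 2, the mean of $\rho$ is at most $\mathcal E(\mathcal L)/\alpha$. The columns of $R$ are independent with law $\mathcal N(0,sC)$.

**Linearization.** Let $Y_j=\|A^{1/2}F_j\|_F^2+\|B^{1/2}(F_j-R)\|_F^2$. The functions $\sqrt K\theta_i$ are orthonormal on the sphere, and $K\,\mathbb E_\theta[R\theta\theta^\top]=R$. Bessel's inequality gives
$$Y_{J'}\le K\,\mathbb E_\theta L\big(f_{J'}(R\theta),R\theta\big).$$
For each unit vector $\theta$, the vector $R\theta$ has the law of $r$. Thus $\mathbb EY_{J'}\le K\rho$.

**Selection.** Fix $R$, and define
$$\tau_j=\mathrm{tail}(F_j^\top AF_j)+\|B^{1/2}(F_j-R)\|_F^2 .$$
Let $S_j$ be the first term of $\hat Y_j$. It has the law of $\sum_i\lambda_i\chi_i$, where the $\lambda_i$ are the eigenvalues of $F_j^\top AF_j$. Put
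$$Z=\max\Big\{1,\ \max_j\ \mathrm{tail}(F_j^\top AF_j)/S_j\Big\},$$
with $0/0=0$. Then $\tau_{\hat\jmath}\le Z\hat Y_{\hat\jmath}\le Z\hat Y_{J'}$.

Apply Lemma 3 with $a=\ell q^2$ and sum over $j$. This gives $\mathbb EZ^a\le2^{b+1}(1-2/\ell)^{-a}$. Since $a\ge2$ and $(b+1)/a\le1/\ell$,
$$(\mathbb EZ^2)^{1/2}\le2^{1/\ell}(1-2/\ell)^{-1}.$$
Moreover $\mathbb E\hat Y_{J'}^2\le(1+2/p)Y_{J'}^2$. Apply the Cauchy–Schwarz inequality and then average over $R$:
$$\mathbb E\tau_{\hat\jmath}\le\phi K\rho,\qquad\phi:=2^{1/\ell}(1-2/\ell)^{-1}(1+2/\ell^2)^{1/2}.\tag{4}$$

**The error of the selected rule.** Assume for now that $d\ge K$. Write $F=F_{\hat\jmath}$, $G=F-MR$ and $W=R^\top C^{-1}R$. Applying (3) to the pairs $(Fc,Rc)$, $c\in\mathbb R^K$, shows that
$$F^\top AF+(F-R)^\top B(F-R)=G^\top HG+W.$$
Take the trace against a projection that attains $\mathrm{tail}(F^\top AF)$. This gives
$$\mathrm{tail}(G^\top HG)+\mathrm{tail}(W)\le\tau_{\hat\jmath}.$$
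The matrix $(sC)^{-1/2}R$ is standard Gaussian. By (F1), $\mathbb E\|W\|_2\le s(4d+1)\le5sd$. Therefore
$$\mathbb E\,\mathrm{tail}(W)\ge\mathbb E\,\mathrm{tr}W-q\,\mathbb E\|W\|_2\ge sd(K-5q).$$
Put $Q=G^\top HG+sd\,I$. Using (4) and $sd\le\rho$,
$$\mathbb E\,\mathrm{tail}(Q)\le\phi K\rho-sd(K-5q)+sd(K-q)\le(\phi K+4q)\rho.\tag{5}$$

**The space $\mathcal S$ contains a good update.** For $i\ge2$, let $\psi_i=\xi_i+Mr_i$. By Lemma 1, these are independent $\mathcal N(0,sH^{-1})$ vectors, independent of $R$ and the sketch vectors, and hence of $G$. Let $c\in\mathbb R^K$ be a function of $G$ with $c_1=1$. The point $x=x_1+\sum_{i\ge2}c_i(\xi_i+x_i)$ lies in $\mathcal S$ and satisfies
$$x-Mr_1=Gc+\sum_{i\ge2}c_i\psi_i .$$
By (3),
$$\mathbb E\,L(x,r_1)=\mathbb E\big[\|Gc\|_H^2+sd(\|c\|^2-1)\big]+sd=\mathbb E\,c^\top Qc .$$
So $L_{\min}:=\min_{x\in\mathcal S}L(x,r_1)$ satisfies $\mathbb EL_{\min}\le\mathbb E\min_{c_1=1}c^\top Qc$.

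Let $O$ be a fixed $K\times K$ orthogonal matrix. Replacing $R$ by $RO$ replaces each $F_j$ by $F_jO$ and leaves each $\hat Y_j$ unchanged. It therefore replaces $Q$ by $O^\top QO$. Since $RO$ has the law of $R$, the matrix $O^\top QO$ has the law of $Q$. We may thus replace the constraint $c_1=1$ by $\theta^\top c=1$, where $\theta$ is uniform on the sphere and independent of $Q$.

Let $P$ attain $\mathrm{tail}(Q)$, and choose $c=P\theta/\|P\theta\|^2$. The direction of $P\theta$ is uniform in the range of $P$. It is independent of $\|P\theta\|^2\sim\mathrm{Beta}(t/2,q/2)$, and $\mathbb E\|P\theta\|^{-2}=(K-2)/(t-2)$. With (5), we obtain
$$\mathbb EL_{\min}\le\frac{K-2}{t-2}\cdot\frac{\mathbb E\,\mathrm{tail}(Q)}t\le\Big(1+\frac1{\ell-3}\Big)\frac{\phi+4/\ell}{1-1/\ell}\,\rho.\tag{6}$$

If instead $d<K$, each $\xi_i+x_i$ is a column of $G$ plus the independent nondegenerate Gaussian vector $\psi_i$. These $K-1\ge d$ vectors span $\mathbb R^d$ almost surely. Then $\mathbb EL_{\min}=sd\le\rho$, and the final bound in (6) still holds.

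**Repair.** Condition on $\mathcal S$ and $r_1$. As $x$ ranges over $\mathcal S$, the vector $(A^{1/2}x,B^{1/2}(x-r_1))\in\mathbb R^{2d}$ ranges over $y+\mathrm{range}(U)$. Here $U$ has $k\le K-1$ orthonormal columns, $U^\top y=0$ and $\|y\|^2=L_{\min}$.

Step 3 minimizes $\|\Gamma(y+U\beta)\|^2$ over $\beta$, for an independent $p\times2d$ standard Gaussian matrix $\Gamma$. The minimizer is $\beta=-(\Gamma U)^+\Gamma y$, and $\Gamma y$ is independent of $\Gamma U$. By (F1),
$$\mathbb E\,L(\hat x,r_1)=\|y\|^2+\mathbb E\|\beta\|^2=\Big(1+\frac k{p-k-1}\Big)L_{\min}\le\frac{L_{\min}}{1-1/\ell}.$$

**Combining the bounds.** The map $r_1\mapsto\hat x$ is an update rule, so Lemma 1 identifies its excess risk with $\mathbb E\,L(\hat x,r_1)$. Removing the conditioning gives
$$\mathcal E(\mathcal L^*)\le\Big(1+\frac1{\ell-3}\Big)\frac{\phi+4/\ell}{(1-1/\ell)^3}\,\mathcal E(\mathcal L).$$
As a function of $1/\ell\in[0,1/20]$, the prefactor is built by sums and products from nonnegative increasing convex functions, so it is convex. It equals $1$ at $0$ and is below $1.7$ at $1/20$. It is therefore at most $1+20/\ell\le1+\varepsilon$. ∎

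### A.3 Proof of Corollary 1

**Lemma 4.** *Suppose that the second phase knows a matrix $A_0$ with $\Lambda^{-1}A_0\preceq A\preceq\Lambda A_0$, and that both phases know $\Lambda$. Let $\delta\in(0,1)$. The first phase can generate a Gaussian memory of $k$ vectors and encode it in $kd\log\Lambda+O(\log(2/\delta))$ bits. The second phase either recovers it exactly or reports failure. Failure has probability at most $\delta$ and is independent of the labels.*

*Proof.* Let $\pi$ be the density of the memory on $\mathbb R^{kd}$. Let $\pi_0$ be the density obtained by replacing $A$ with $\Lambda A_0$ and $A^{-1}$ with $\Lambda A_0^{-1}$. Then $\pi\le\Lambda^{kd}\pi_0$.

Let the seed contain a Poisson process of unit intensity on the triples $(x,y,t)\in\mathbb R^{kd}\times(0,\infty)^2$. Give each point an independent uniform tag of $a$ bits. The points with $y\le\pi(x)$ arrive at rate one in $t$, and the earliest has $x\sim\pi$. The first phase stores its tag, or a failure flag if its time exceeds $t_0=\ln(2/\delta)$. The flag has probability $\delta/2$.

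The second phase lists the points with $y\le\Lambda^{kd}\pi_0(x)$ and $t\le t_0$. If there is no flag, the list contains the chosen point. Failure is reported if another listed point has the same tag. The list has mean length $\Lambda^{kd}t_0$, so this has probability at most $\Lambda^{kd}t_02^{-a}$. Take $a=\lceil\log(2\Lambda^{kd}t_0/\delta)\rceil$. ∎

Apply Theorem 1 with $\varepsilon/2$, and Lemma 4 with $A_0=I$ and $\delta=\varepsilon/(2+2\Lambda^2)$. On failure, output $v$, whose excess risk is $s\,\mathrm{tr}(HB^{-1})\le(1+\Lambda^2)sd$. Failure adds at most $\varepsilon sd/2$ to the risk. By Proposition 1, this is at most $\varepsilon\,\mathcal E(\mathcal L)/2$. ∎

### A.4 Proof of Theorem 2

**Lemma 5.** *There is a set $\mathcal T_m$ of $2^{m^2}$ matrices in $\mathbb R^{m\times m}$ with operator norms at most $1/2$ and pairwise Frobenius distances greater than $\sqrt m/64$.*

*Proof.* Consider a matrix with independent $\mathcal N(0,1/(64m))$ entries. By (F1) and Markov's inequality, its operator norm is at most $1/2$ with probability at least $1/2$. Its density is at most $(64m/2\pi)^{m^2/2}$. A Frobenius ball of radius $\sqrt m/64$ has volume at most $(2\pi e/(64^2m))^{m^2/2}$, so it has probability at most $(e/64)^{m^2/2}\le4^{-m^2}$. The balls around a maximal separated subset of $\{\|\Theta\|_2\le1/2\}$ cover that set. The subset thus has at least $4^{m^2}/2\ge2^{m^2}$ elements. ∎

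**The family.** Form $T=\lfloor d/(2m)\rfloor\ge d/(4m)$ disjoint blocks of $2m$ coordinates. Write block $l$ of a vector $x$ as $(x_{l,1},x_{l,2})\in\mathbb R^m\times\mathbb R^m$. For $\Theta=(\Theta_1,\dots,\Theta_T)\in\mathcal T_m^T$, define $A$ by
$$\|x\|_A^2=\sum_{l=1}^T\Big(\|\sqrt\nu\,x_{l,2}-\Theta_lx_{l,1}\|^2+\nu^{-1}\|x_{l,1}\|^2\Big)+\|x_{\rm rest}\|^2 .$$
On block $l$, the quadratic form of $A^{-1}$ is
$$\|\sqrt\nu\,x_{l,1}+\Theta_l^\top x_{l,2}\|^2+\nu^{-1}\|x_{l,2}\|^2.\tag{7}$$
Both forms are at most $3\nu\|x\|^2$, so $(3\nu)^{-1}I\preceq A\preceq3\nu I$.

Let $B_l$ be the identity on block $l$ and $(3\nu d)^{-1}I$ elsewhere. The family consists of all pairs $(A,B_l)$. Each pair commutes, because $A$ is block diagonal and $B_l$ is scalar on every block.

**With foresight.** Let $J$ be the index of $\Theta_l$. Output the JL solution on block $l$ and $u$ elsewhere. The excess risk is at most $sd+s\,\mathrm{tr}(A^{-1})/(3\nu d)\le s(d+1)$.

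**Without foresight.** Suppose that a learner stores $b'\le dm/8-d\log(24\nu)$ bits and has $\mathcal E\le\mathcal E_0<\infty$ on the family. Fix one design for each Hessian, and draw $\Theta$ uniformly. Lemma 2 with $\alpha=1/2$ gives, for each $l$, a rule $f$ with $\mathbb E\,L(f(r),r)\le2\mathcal E_0$. The randomness $(\zeta',e_2)$ is independent of all other variables, and we omit it from the notation.

The joint law of $(\Theta,V)$ does not depend on $l$. By (F4) applied to $u'$,
$$\mathsf I(\Theta;V)\le b'+d\log(3\nu)\le dm/8-3d.$$
The $\Theta_l$ are independent, so $\sum_l\mathsf I(\Theta_l;V)\le\mathsf I(\Theta;V)$. Since $d/(4m)\le T\le d/(2m)$, some $l$ satisfies
$$\mathsf I(\Theta_l;V)\le m^2/2-6m.\tag{8}$$
Fix this $l$ and take $B=B_l$.

Let $E\in\mathbb R^{d\times m}$ embed $\mathbb R^m$ as the first half of block $l$, and put $C'=C-\frac\nu4EE^\top$. By (7) and $\|\Theta_l\|_2\le1/2$, the quadratic form of $C'$ on block $l$ lies between $\frac14$ and $3$ times $\nu\|x_{l,1}\|^2+\|x_{l,2}\|^2$. On the other coordinates, $C'$ lies between $3\nu d\,I$ and $3\nu(d+1)I$. We can therefore realize $r$ as
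$$r=r'+\tfrac12\sqrt{s\nu}\,Eg .$$
Here $r'\sim\mathcal N(0,sC')$ is independent of $V$ given $\Theta$, and $g\sim\mathcal N(0,I_m)$ is independent of $(\Theta,V,r')$. By (F4),
$$\mathsf I(\Theta;r'\mid V)\le\mathsf I(\Theta;r')\le m\log12+\tfrac d2\log(1+1/d)\le4m+1.$$
Together with (8), this gives
$$\mathsf I(\Theta_l;V,r')\le m^2/2-1.\tag{9}$$

**Recovering $\Theta_l$.** The matrix
$$N=\frac2{\sqrt{s\nu}}\,\mathbb E_g\Big[f\big(r'+\tfrac12\sqrt{s\nu}\,Eg\big)g^\top\Big]$$
is a function of $(V,r')$. Let $N_1,N_2\in\mathbb R^{m\times m}$ be its rows in the two halves of block $l$. Bessel's inequality in $g$ gives
$$2\mathcal E_0\ge\frac{s\nu}4\,\mathbb E\big[\|A^{1/2}N\|_F^2+\|B^{1/2}(N-E)\|_F^2\big]\ge\frac{s\nu}4\,\mathbb E\big[\|\sqrt\nu N_2-\Theta_lN_1\|_F^2+\|N_1-I\|_F^2\big].$$
Since $\sqrt\nu N_2-\Theta_l=(\sqrt\nu N_2-\Theta_lN_1)+\Theta_l(N_1-I)$, the right side is at least $\frac{s\nu}8\mathbb E\|\sqrt\nu N_2-\Theta_l\|_F^2$.

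By (9) and (F3), the element of $\mathcal T_m$ nearest to $\sqrt\nu N_2$ differs from $\Theta_l$ with probability at least $1/2$. On that event, $\|\sqrt\nu N_2-\Theta_l\|_F\ge\sqrt m/128$. Hence $2\mathcal E_0\ge\frac{s\nu}8\cdot2^{-15}m$, which is the claim. ∎

### A.5 Proofs of Theorem 3 and Corollary 2

For a given $B$, we calculate in coordinates in which $B=I$. Then $\kappa^{-1}I\preceq A\preceq\kappa I$, and $M=M_A:=(A+I)^{-1}$.

**Upper bound.** Let $\mathcal C$ be a maximal subset of $\{A':(A',B)\in\mathcal P\}$ satisfying (2). It has at most $2^{h(\eta)}$ elements, and some $\Sigma_0\in\mathcal C$ has $\|\Sigma_0-A\|_F^2\le\eta^2d$. Put $\hat A=\frac1k\sum_{l\le k}z_lz_l^\top$. The learner uses (1) with the element $\Sigma\in\mathcal C$ nearest to $\hat A$ in Frobenius norm.

Let $\Delta=\Sigma-\Sigma_0$. The choice of $\Sigma$ gives $\|\Sigma-A\|_F^2\le\eta^2d+2\langle\hat A-A,\Delta\rangle$. So $\|\Delta\|_F^2\le4\eta^2d+4\langle\hat A-A,\Delta\rangle$, which rearranges to
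$$\|\Delta\|_F^2\le8\eta^2d+U_\Delta,\qquad U_D:=8\langle\hat A-A,D\rangle-\|D\|_F^2 .$$
Each fixed $D\in\mathcal C-\Sigma_0$ satisfies $\|A^{1/2}DA^{1/2}\|_2\le\kappa^2$ and $\|A^{1/2}DA^{1/2}\|_F\le\kappa\|D\|_F$. With $\lambda=k/(128\kappa^2)$, fact (F2) gives
$$\ln\mathbb E\,e^{\lambda U_D}\le2k(8\lambda/k)^2\kappa^2\|D\|_F^2-\lambda\|D\|_F^2=0.$$
Thus $\mathbb E\max_DU_D\le\lambda^{-1}\ln|\mathcal C|\le128\eta^2d$. It follows that
$$\mathbb E\|\Sigma-A\|_F^2\le2\eta^2d+2\,\mathbb E\|\Delta\|_F^2\le274\eta^2d.$$
By Lemma 1, the excess risk exceeds $sd$ by
$$s\,\mathbb E\big\|(A+I)^{-1/2}(A-\Sigma)(\Sigma+I)^{-1}(I+A^{-1})^{1/2}\big\|_F^2\le2\kappa s\cdot274\eta^2d.$$
For the bound in bits, apply Lemma 4 with $A_0=B$, $\Lambda=\kappa$ and $\delta=\eta^2$, and output $v$ on failure. This adds at most $2\kappa\eta^2sd$.

**Lower bound.** We may assume $h(\eta)>0$. Choose $B$ and a separated set that attain $h(\eta)$, and draw $A$ uniformly from that set. Let $\gamma=\eta^2/(256\kappa^4)$. Lemmas 1 and 2, with $\alpha=(1+\gamma)/(1+2\gamma)$, give a rule $f=f_{J'}$ such that
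$$\mathbb E\|f(r)-M_Ar\|_H^2\le2\gamma sd.$$
Write $r=\sqrt s\,g-\xi$ with $g\sim\mathcal N(0,I)$. The matrix $N=s^{-1/2}\mathbb E_g[f(\sqrt s\,g-\xi)g^\top]$ is a function of $(V,J',\xi)$ and independent randomness. By Bessel's inequality and $H\succeq I$,
$$\mathbb E\|N-M_A\|_F^2\le2\gamma d.$$
Distinct candidates satisfy
$$\|M_A-M_{A'}\|_F=\|(A+I)^{-1}(A'-A)(A'+I)^{-1}\|_F>\eta\sqrt d/(4\kappa^2).$$
By Markov's inequality, choosing the candidate nearest to $N$ errs with probability at most $128\gamma\kappa^4/\eta^2=1/2$. So (F3) gives $\mathsf I(A;V,J',\xi)\ge h(\eta)/2-1$.

On the other hand, $(\Phi',J')$ has $b$ bits. The vectors $u'$ and $\xi$ are independent given $A$, and by (F4) each carries at most $d\log\kappa$ bits about $A$. Hence $\mathsf I(A;V,J',\xi)\le b+2d\log\kappa$. ∎

*Proof of Corollary 2.* Part 1 of Theorem 3, with $600\kappa\eta^2\le\varepsilon$, shows that statement 1 implies statement 2. Statement 2 trivially implies statement 3. Part 2, with $\varepsilon=\eta^2/(256\kappa^4)$, shows that statement 3 implies statement 1. ∎

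### A.6 Proof of Examples

*Example 1.* By Lemma 1, the excess risk of each regularizer depends only on $(A,B)$. The best index is therefore a foresight string of $\lceil\log N\rceil$ bits. Apply Theorem 1. ∎

*Example 2.* Since $B$ has distinct eigenvalues, $A$ is diagonal in its eigenbasis. Use (1), with $\Sigma$ equal to the diagonal part of $\frac1k\sum_lz_lz_l^\top$ in that basis. Consider a coordinate where $A$ and $B$ have eigenvalues $a$ and $\beta$. The entry of $\Sigma$ there is $a\chi$, with $\chi\sim\chi_k^2/k$. By Lemma 1, this coordinate adds to the JL risk the amount
$$s\,\mathbb E\,\frac{(a+\beta)^2}{a\beta}\Big(\frac\beta{a\chi+\beta}-\frac\beta{a+\beta}\Big)^2=s\,\mathbb E\,\frac{a\beta(\chi-1)^2}{(a\chi+\beta)^2}\le s\,\mathbb E\,\frac{(\chi-1)^2}{4\chi}=\frac s{2k-4}.\qquad∎$$

*Example 3.* The permutation is a foresight string of $\lceil\log d!\rceil$ bits. Together with $B$ it determines $A$, and hence the JL solution. Apply Theorem 1. For $\kappa$-similar pairs, $h(\eta)\le\log d!$, and Theorem 3 applies. ∎

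*Example 4.* Work in the eigenbasis of $B$, and put $\tilde A=B^{-1/2}AB^{-1/2}$. Then $|(AB-BA)_{ij}|$ lies between one and two times $|\tilde A_{ij}|\,|i-j|/d$.

For the upper bound, let $k=\lceil4\delta d/\eta\rceil$. The entries of $\tilde A$ with $|i-j|>k$ have Frobenius norm at most $\eta\sqrt d/4$. For a set satisfying (2), the remaining banded parts are therefore more than $\eta\sqrt d/2$ apart. They lie in a ball of radius $\kappa\sqrt d$ in a space of dimension at most $d(k+1)$. Comparing volumes gives $h(\eta)\le d(k+1)\log(1+4\kappa/\eta)$. Apply part 1 of Theorem 3.

For the lower bound, let $m=\lfloor\delta d/2\rfloor$. The claim is trivial if $m<2$, so assume $m\ge2$. On each of $T=\lfloor d/(2m)\rfloor$ consecutive blocks, let $\tilde A$ equal
$$\begin{pmatrix}I&\Theta_l\\\Theta_l^\top&I\end{pmatrix},\qquad\Theta_l\in\mathcal T_m,$$
and let it be the identity elsewhere. Then $\|\tilde A-I\|_2\le1/2$ and $\|AB-BA\|_F\le(4m/d)\|\tilde A-I\|_F\le\delta\sqrt d$. So these pairs belong to $\mathcal P$.

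Greedily choose sequences $(\Theta_l)$ that differ pairwise in at least $T/2$ positions. Each choice excludes at most $2^T2^{m^2T/2}$ sequences, so we obtain at least $2^{T(m^2/2-1)}\ge2^{dm/16}$ of them. The corresponding matrices $\tilde A$ are more than $\sqrt{Tm}/64\ge\sqrt d/128$ apart. Thus $h(1/128)\ge dm/16$, and part 2 of Theorem 3 applies. ∎
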